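# Robust and Reusable Fuzzy Extractors for Structured Sources up to the Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy extractor (FE) derives a key from a reading of a noisy source, together with public helper data from which a nearby reading recovers the key. Panja, Jiang and Safavi-Naini gave an information theoretic, strongly robust and reusable FE (srrFE) for $(\alpha,m,N)$-sources. These are $n$-bit sources in which $m$ random positions keep min-entropy $\alpha$ after $N$ random positions are exposed. At a constant noise rate, their cost is exponential in $m$.

We fix constants $\rho=\alpha/m<1$ and $\tau<1/2$, and construct a polynomial-time srrFE that corrects $\tau n$ errors whenever
$$\rho>H_2(\tau):=-\log_2\big(\tau^2+(1-\tau)^2\big).$$
For a constant $c>0$ and $m\le cn$, it extracts $\xi$-bit keys from $\eta$ arbitrarily correlated readings if $\eta(\xi+\lambda+\log n)\le c(m+N)$. With $q_d$ reproduction queries, its errors are at most $(q_d+1)2^{-\lambda}+\eta2^{2-cm}$. All uses share one common random string (CRS). The CRS is independent of the readings and has $O((\xi+\lambda+\log n)^2\log n)$ bits.

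We also prove three limits, for errors at most $1/100$ and $m+N$ at most a small constant times $n$. No FE for these sources exists when $\rho<H_2(\tau)$. Every reusable FE has $\eta\xi=O(m+N)$. Robustness is impossible without a CRS.

## I. Introduction

Two parties with correlated observations can often agree on a secret key by public communication. Fuzzy extractors [2] treat the case where the observations are close in Hamming distance and only one message is sent. Alice runs $Gen$ on her reading $w$ and obtains a key $R$ and helper data $P$. Bob runs $Rep$ on $P$ and his reading $w'$. *Correctness* asks that he obtain $R$, and *security* asks that $R$ be nearly uniform given $P$. The distribution of a biometric or physical source is seldom known exactly, so one FE must serve a whole family of distributions. Our adversaries are computationally unbounded.

**Reusability and Robustness.** A source may be enrolled many times. *Reusability* [3], [4] protects each key when all helper strings and all other keys are exposed. In its strong form, the readings may have any joint distribution. *Robustness* [5] asks that Bob reject helper data that no enrollment produced. An srrFE [1] has both properties, even against a forger who sees the keys and can query $Rep$.

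**Fuzzy Extractor Constructions.** The classical construction publishes a syndrome of $w$ and hashes $w$ to a key. It gives no guarantee when the syndrome is longer than the entropy of the source. Canetti et al. [4] avoided this with *sample-then-lock*, which encrypts the key under many short subsamples of $w$, so that one of them is likely to be free of errors. Their locks are computational. Panja, Jiang and Safavi-Naini [1, Theorem 2] obtained an information theoretic (IT) srrFE by this method for $(\alpha,m,N)$-sources, and asked for extensions to more general sources.

Waiting for an error-free subsample is expensive. At noise rate $\tau$ and correctness error at most $1/2$, their theorem needs $\ell_0\ge\frac12(1-\tau)^{-m}$ subsamples per use. It also needs $\eta\ell_0m<N\le n$. For constant $\tau$ this forces $m=O(\log n)$, so the key has $O(\log n)$ bits.

### A. Our work

We give a reusable FE (Construction 1) and build an srrFE from it (Construction 2). Our main result is Theorem 2. For fixed $\rho$ and $\tau$, and $m\le cn$, it improves [1, Theorem 2] in four ways.

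1. **Noise.** It tolerates every noise rate with $H_2(\tau)<\rho$, in polynomial time. The admissible rate tends to $1/2$ as $\rho\to1$.
2. **Reuse.** It allows $\Omega((m+N)/(\xi+\lambda+\log n))$ uses. Reproduction queries do not count against $N$.
3. **CRS.** A single short CRS, independent of the readings, serves all uses. Neither party keeps state.
4. **Sources.** It includes $N=0$, the sources with high-entropy samples of [4]. It also covers all sources with enough fuzzy min-entropy at a fixed relative radius above $2\tau(1-\tau)$.

For example, take $m=\xi=\lambda=n^{0.1}$ and $N=\sqrt n$. The source may then have only $O(\sqrt n)$ bits of entropy. We correct $\tau n$ errors and allow $\Omega(n^{0.4})$ uses, with errors $2^{-\Omega(n^{0.1})}$ against polynomially many queries.

Theorem 3 gives converses when $m+N$ is at most a small constant times $n$. The threshold $H_2(\tau)$ is exact, and the CRS cannot be removed. When $\xi\ge\lambda+\log n$, the number of uses is optimal up to a constant factor.

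*Overview of the construction.* Alice takes one subsample and **adds fresh noise to it**, flipping each bit with probability close to $1/2$. She publishes a syndrome of the result and hashes the result to a key. The noise harms both Bob and the adversary. Below the threshold, Bob keeps more information, for every source in the family.

To authenticate this message, Alice reveals bits of her reading at positions selected by the message and the CRS. The positions come from a combinatorial design. For any new message, the design lets us simulate all earlier tags from a short string that is independent of most of the new positions. The bits at those positions are therefore hard to approximate, however the readings are correlated.

**Communication and computation cost.** Let $\kappa=\Theta(\xi+\lambda+\log n)$. The helper data has $O(\kappa)$ bits and the CRS has $O(\kappa^2\log n)$ bits. Each algorithm reads $O(\kappa)$ source bits and runs in time $\mathrm{poly}(\kappa)$. The constants depend on $\rho$ and $\tau$ and are large, so the improvement is asymptotic.

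### B. Related work

The closest result we know of is [1, Theorem 2]. Table I compares it with ours.

| | [1, Theorem 2] | Theorem 2 | Limit (Theorem 3) |
|---|---|---|---|
| Noise | $\rho\ge6\log\frac1{1-\tau}-o(1)$ | $\rho>H_2(\tau)$ | $\rho\ge H_2(\tau)$ |
| Uses | $N2^{-\Omega(m)}$ | $\Omega((m+N)/\kappa)$ | $O((m+N)/\xi)$ |
| Helper bits | $2^{\Omega(m)}$ | $O(\kappa)$ | |
| CRS bits | $2^{\Omega(m)}\log n$ | $O(\kappa^2\log n)$ | CRS necessary |
| $Rep$ queries | $N2^{-\Omega(m)}$ | each adds error $2^{-\lambda}$ | |

*Table I. IT-secure srrFEs for $(\rho m,m,N)$-sources, with $\rho,\tau$ fixed and $m$ large. The key length bound of [1] subtracts $2\log\ell_0$ and twice the MAC tag length. Its robustness bound needs a tag longer than $2\log\ell_0$. Together these give the first entry.*

Boyen's IT constructions [3] allow shifted readings. The IT robust FEs of [5], [6] use sketches of the whole reading, and [12] gives computational robustness and reusability under shifts. Sampling followed by a sketch appears in the bounded storage model [10], [11]. Its usual entropy accounting would require $\rho>h(\tau)$, where $h$ is the binary entropy. We have $h(\tau)>H_2(\tau)$, and their ratio is unbounded as $\tau\to0$.

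Fuller, Reyzin and Smith [8] defined fuzzy min-entropy and showed that, at the noise radius itself, it does not suffice for families of sources. Our noise converse follows their use of the one-way key agreement bound of Holenstein and Renner [9]. Dodis and Wichs [7] ruled out robustness without a CRS for general sources of entropy rate below $1/2$. Feng and Tang [13] extended this to sources that depend on the CRS. These bounds do not apply directly to structured sources. Ours holds for every fixed $\rho<1$.

Several of our tools come from elsewhere. Adding noise before reconciliation is known from key agreement [14], [9], [15]. Our entropy estimate is a discrete relative of the link between information and estimation in [16]. Authentication by revealing selected parts of a secret appears in [17], [18]. The simulation by small truth tables is due to Nisan and Wigderson [19] and Trevisan [20], and we use polynomial weak designs as in [21]. Lemma 2 uses Occam's razor [22], and Lemma 8(c) is a subkey prediction bound of the kind proved in [23].

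## II. Background and Definitions

*Notations.* Logarithms are binary, $d$ is Hamming distance, and $\Delta$ is statistical distance. We write $w[I]$ for the bits of $w$ at a set or sequence of positions $I$. We say $R$ is *$\sigma$-uniform given $V$* if $\Delta((R,V),(U,V))\le\sigma$, where $U$ is uniform and independent of $V$. The average min-entropy is $\tilde H_\infty(X|V)=-\log\mathbb E_v\max_x\Pr[X=x|V=v]$. For $|x|\le1$, put
$$\varphi(x)=1-h\Big(\frac{1-x}2\Big)=\frac1{\ln2}\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}.$$
The series shows that, for $0<\theta<1$,
$$\varphi(\theta x)\le x^2\varphi(\theta),\qquad\text{and}\qquad\lim_{\theta\to0}\varphi(\theta x)/\varphi(\theta)=x^2.\tag{1}$$

**Extractors and hash functions.** Let $\mathrm{Ext}(y,Z)=Zy$, where $Z$ is a uniformly random binary Toeplitz matrix. This is a universal hash family.

**Lemma 1** ([2]). *If $H_\infty(Y)\ge k$ and $V$ has $s$ bits, then $\tilde H_\infty(Y|V)\ge k-s$. If $\tilde H_\infty(Y|V)\ge k$ and $Z$ is independent of $(Y,V)$, then a $u$-bit output $\mathrm{Ext}(Y,Z)$ is $2^{(u-k)/2}$-uniform given $(V,Z)$.*

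**Message Authentication Code (MAC).** Split a $K$-bit message $a$ into elements $a_1,a_2,\dots$ of $GF(2^{2\kappa})$. For a $4\kappa$-bit key $(x,z)$, put $\mathsf{mac}((x,z),a)=z+\sum_{i\ge1}a_ix^i$. With a uniform key, one tag is independent of $x$. By counting roots, a forgery on another $K$-bit message succeeds with probability at most $K2^{-2\kappa}$.

**Codes and expanders.** We use three standard facts.

- **(F1)** [24] For $p<1/2$ and any rate below $1-h(p)$, there are binary linear codes of every large length $b$ with at least that rate and the following property. If the bits of $e$ are independent Bernoulli$(p)$, the probability that some nonzero codeword $x$ has $|e\oplus x|\le|e|$ tends to $0$ as $b\to\infty$. This event is increasing in $e$, so the same bound holds for smaller $p$.
- **(F2)** [25] For each $\gamma>0$ there is $\omega>0$ with the following property. For every large $L$, a binary linear code of length $L$ and rate at least $1-\gamma$ can be constructed, and decoded from $\omega L$ errors, in polynomial time.
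- **(F3)** [26, Section 8] For even $b$ there is a regular graph on $[n]^b$ of degree $2^{O(b)}$ whose nontrivial normalized eigenvalues have absolute value at most $2^{-b}$. Neighbors are computable in time $\mathrm{poly}(b,\log n)$. A power of the Margulis–Gabber–Galil graph has these properties.

### A. Fuzzy extractors

We use the definitions of [1]. If there is a CRS, it is uniform and independent of all readings. It is given to both algorithms and to the adversary, and probabilities include its choice. Each run of $Gen$ uses fresh coins.

**Definition 1** (Fuzzy extractor). Let $\mathcal W$ be a family of distributions on $\{0,1\}^n$. An FE for $\mathcal W$ with $\xi$-bit keys and noise rate $\tau$ is a pair $(Gen,Rep)$.

- It is *$\epsilon$-correct* if, whenever $d(w,w')\le\tau n$ and $(R,P)\leftarrow Gen(w)$, we have $\Pr[Rep(w',P)=R]\ge1-\epsilon$.
- It is *$\sigma$-secure* if, for all $W\in\mathcal W$ and $(R,P)\leftarrow Gen(W)$, the key $R$ is $\sigma$-uniform given $P$ and the CRS.

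**Definition 2** (Reusability). Let $W^1,\dots,W^\eta$ have any joint distribution with marginals in $\mathcal W$, and let $(R^i,P^i)\leftarrow Gen(W^i)$. The FE is *$(\eta,\sigma)$-reusable* if each $R^i$ is always $\sigma$-uniform given the CRS, all helper strings and all other keys.

**Definition 3** (Strong robustness). Suppose in addition that $d(W^i,W^\eta)\le\tau n$ for all $i$. The adversary receives the CRS and $(R^i,P^i)_{i<\eta}$, makes $q_d$ adaptive queries to $Rep(W^\eta,\cdot)$, and outputs $\tilde P$. It wins if $\tilde P\notin\{P^i\}_{i<\eta}$ and $Rep(W^\eta,\tilde P)\ne\perp$. The FE is *$(q_d,\delta)$-strongly robust* if the winning probability is always at most $\delta$.

## III. Constructions 1 and 2: IT-secure fuzzy extractors up to the threshold

**Definition 4** ([1]). A source $W\in\{0,1\}^n$ is an *$(\alpha,m,N)$-source* if
$$\tilde H_\infty(W[A]\mid W[B],A,B)\ge\alpha,$$
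where $A,B\subseteq[n]$ are independent uniform subsets of sizes $m\ge1$ and $N\ge0$. We write $\mathcal S_{\rho,m,N}$ for the family of all $(\rho m,m,N)$-sources.

**Definition 5.** Let $\mathcal F_{\beta,k}$ be the family of sources that give probability at most $2^{-k}$ to every Hamming ball of radius $\beta n$. These sources have *fuzzy min-entropy* at least $k$ at that radius [8].

For $X\in\{0,1\}^M$, the *close-pair probability* is
$$\mathrm{cp}_\beta(X|V)=\Pr[d(X,\tilde X)\le\beta M],$$
where $X,\tilde X$ are independent and identically distributed given $V$. We omit $V$ when it is constant.

The next two lemmas are proved in Appendix A. The first relates the two families. The second is how we handle arbitrary correlation between readings.

**Lemma 2.** *Let $0<\beta<1-2^{-\rho}$, $\gamma_1=(1-2^{-\rho}-\beta)/4$ and $m\le\gamma_1n$. For every $W\in\mathcal S_{\rho,m,N}$ there is a set $G$ with $\Pr[W\notin G]\le2^{1-\gamma_1m}$ such that every ball $\mathcal B$ of radius $\beta n$ satisfies*
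$$\Pr[W\in G\cap\mathcal B]\le2^{2-\gamma_1^2(m+N)}.$$

**Lemma 3.** *If $W\in\mathcal F_{\beta,k}$, $V_0$ is independent of $W$, and $V_1$ has $s$ bits, then $\mathrm{cp}_\beta(W|V_0,V_1)\le2^{s-k}$.*

The condition $\rho>H_2(\tau)$ is equivalent to $1-2^{-\rho}>2\tau(1-\tau)$. We therefore design the constructions for constants $0<\tau<1/2$ and $2\tau(1-\tau)<\beta<1/2$. By increasing $\tau$ slightly, we may assume it is rational.

**Parameters.** Put $\nu=(1-2\tau)^2$, and choose the following constants in order.

1. Choose a rational $\gamma>0$ with $\beta\ge2\tau(1-\tau)+10\gamma$. Put $\beta'=\beta-2\gamma$.
2. Using (1), choose a rational $\theta\in(0,1)$ such that $\varphi_0:=\varphi(\theta)\le\gamma^4/8$ and $\varphi((1-2\tau)\theta)>(\nu-\gamma)\varphi_0$.
3. Take $\omega$ from (F2) for this $\gamma$.
4. Apply (F1) with $p=(1-(1-2\tau)\theta)/2$. Choose an even $b\ge8/\gamma^4$ and an inner code of length $b$ and rate at least $(\nu-\gamma)\varphi_0$, whose failure probability $u_0$ satisfies $(u_0+2^{-b})^\omega\le1/4$.

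For an integer $\kappa\ge\log n$, put $L=C_1\kappa$ and $M=bL$, where $C_1$ is a large integer constant. Let $\mathcal C$ be the code of $L\times b$ arrays with rows in the inner code and columns in the code of (F2). Dimensions multiply, so its syndrome map $\mathrm{syn}$ has output length at most
$$M-(\nu-2\gamma)\varphi_0M.\tag{2}$$
To decode $\mathcal C$, replace each row by a nearest inner codeword and then decode the columns. This succeeds if at most $\omega L$ rows fail.

**Construction 1** (Reusable FE, without CRS).

> $Gen_1(w)$:
> 1. Take a random walk of $L$ vertices on the graph of (F3), from a uniform start. Let $S$ describe the walk, and let $I\in[n]^M$ list its coordinates.
> 2. Set $Y=w[I]\oplus E$, where the bits of $E$ are independent Bernoulli$((1-\theta)/2)$.
> 3. Choose $Z$. Output the $5\kappa$-bit key $\mathrm{Ext}(Y,Z)$ and the helper string $\mu=(S,Z,\mathrm{syn}(Y))$.
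>
> $Rep_1(w',\mu)$:
> 1. Compute a word $y_0$ with the given syndrome.
> 2. Decode $w'[I]\oplus y_0$ in $\mathcal C$, and add $y_0$ to obtain $Y'$.
> 3. Output $\mathrm{Ext}(Y',Z)$.

We call $\mu$ a *label* and write $\ell$ for its length. Then $M\le\ell=O(\kappa)$.

**Theorem 1** (Reusable fuzzy extractor). *Fix $\tau,\beta$ as above, and let $n\ge2$ and $\kappa\ge\log n$. Construction 1 is $2^{-\kappa}$-correct at noise rate $\tau$. If $\mathrm{cp}_\beta(W|V)\le2^{-M}$ and the coins of $Gen_1$ are independent of $(W,V)$, then its key is $2^{-\kappa}$-uniform given $(\mu,V)$. In particular, it is $(\eta,2^{-\kappa})$-reusable for $\mathcal F_{\beta,k}$ whenever $k\ge M+\eta(\ell+5\kappa)$.*

*Proof outline.* Two independent values of the source are rarely close, and sampling preserves this. We deduce that, outside a rare event, $Y$ falls short of full min-entropy by at most about $(\nu-14\gamma)\varphi_0M$ bits. By (2), about $12\gamma\varphi_0M$ bits remain once the syndrome is published. Appendix B gives the full proof.

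### A. A strongly robust and reusable FE

Given $\xi$, $\lambda$ and $\eta\le n$, put $\kappa=\xi+\lambda+\lceil\log n\rceil+\kappa_0$ for a large integer constant $\kappa_0$. Set
$$K=\lceil2(\ell+2\kappa)/\gamma^2\rceil,\qquad r=\lceil\log(n/\gamma)\rceil.$$
Let $q$ and $Q$ be the least powers of two with $q\ge r$ and $Q\ge4\eta2^{2/\gamma}$. Fix a set $\mathcal X\subseteq GF(q)$ of size $r$. Let $s_0$ satisfy $q^{s_0}\le Q<q^{s_0+1}$. Let $\mathcal P$ consist of the polynomials over $GF(q)$ of degree at most $s_0$ whose coefficient of $x^{s_0}$ lies in a fixed set of size $Q/q^{s_0}$. Thus $|\mathcal P|=Q$.

The CRS has two parts.

- The first is a $(K+1)$-wise independent uniform function $g=(g_1,\dots,g_K):\{0,1\}^\ell\to\mathcal P^K$. It is given by a random polynomial of degree at most $K$ over $GF(Q^K)$.
- The second is an array of uniform bits $y[j,x,z]$, for $j\in[K]$, $x\in\mathcal X$ and $z\in GF(q)$.

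Its length is $(K+1)K\log Q+Krq=O(\kappa^2\log n)$.

For $f\in\mathcal P$, read $(y[j,x,f(x)])_{x\in\mathcal X}$ as an $r$-bit integer, and reduce it modulo $n$ to obtain $\mathrm{pos}(j,f)\in[n]$. This position is within statistical distance $\gamma$ of uniform. A label $\mu$ selects the positions
$$\Pi(\mu)=\big(\mathrm{pos}(j,g_j(\mu))\big)_{j\in[K]}.$$

**Construction 2** (srrFE).

> $Gen(w)$:
> 1. Run $Gen_1(w)$ to obtain a key and a label $\mu$. Let $R$ be the first $\xi$ bits of that key and $R_1$ its last $4\kappa$ bits.
> 2. Set $a=w[\Pi(\mu)]$ and $T=\mathsf{mac}(R_1,a)$.
> 3. Output $R$ and $P=(\mu,a,T)$.
>
> $Rep(w',(\mu,a,T))$:
> 1. Output $\perp$ if the input is malformed or $d(a,w'[\Pi(\mu)])>(\tau+2\gamma)K$.
> 2. Obtain $R$ and $R_1$ from $Rep_1(w',\mu)$.
> 3. Output $R$ if $T=\mathsf{mac}(R_1,a)$, and $\perp$ otherwise.

*Providing robustness.* The string $a$ authenticates the label, so the adversary cannot substitute a sample or a syndrome. The test on $a$ tolerates errors, so by itself it would accept small changes to $a$. The tag $T$ detects those changes.

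**Theorem 2** (Robust and reusable FE). *Fix $0<\tau<1/2$. Let $n\ge2$, $\xi,\lambda,\eta\ge1$ and $q_d\ge0$ be integers.*

*(a) For each fixed $\rho$ with $H_2(\tau)<\rho<1$, there is $c=c(\rho,\tau)>0$ with the following property. If*
$$m\le cn\qquad\text{and}\qquad\eta(\xi+\lambda+\log n)\le c(m+N),$$
*then Construction 2, with a suitable constant $\beta$, is an $\epsilon$-correct, $(\eta,\sigma)$-reusable and $(q_d,\delta)$-strongly robust FE for $\mathcal S_{\rho,m,N}$ at noise rate $\tau$, where*
$$\epsilon=2^{-\lambda},\qquad\sigma=2^{-\lambda}+2^{2-cm},\qquad\delta=(q_d+1)2^{-\lambda}+\eta2^{2-cm}.$$

*(b) For each fixed $\beta$ with $2\tau(1-\tau)<\beta<1/2$, there is $c=c(\beta,\tau)>0$ such that the same properties hold for $\mathcal F_{\beta,k}$ whenever $k\le n$ and $\eta(\xi+\lambda+\log n)\le ck$. In this case $\epsilon=\sigma=2^{-\lambda}$ and $\delta=(q_d+1)2^{-\lambda}$.*

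*In both cases the helper data has $O(\kappa)$ bits, the CRS has $O(\kappa^2\log n)$ bits, and the algorithms take $\mathrm{poly}(\kappa)$ time with random access to the reading.*

Appendices C and D contain the proof.

### B. Limits

**Theorem 3** (Limits for structured sources). *Fix $0<\rho<1$ and $0\le\tau<1/2$. There are $c,C>0$ such that the following holds when $n\ge C$ and $m+N\le cn$. Consider any $\epsilon$-correct and $\sigma$-secure FE for $\mathcal S_{\rho,m,N}$ with noise rate $\tau$, key length $\xi\ge1$ and $\epsilon,\sigma\le1/100$. It may be inefficient and may use a CRS.*

1. *We have $\rho\ge H_2(\tau)$.*
2. *If it is $(\eta,\sigma)$-reusable, then $\eta\xi\le C(m+N)$.*
3. *If it uses no CRS, then it is not $(0,1/3)$-strongly robust, even for $\eta=2$ and $W^1=W^2$.*

Appendix E contains the proof.

## IV. Concluding remarks

For $(\rho m,m,N)$-sources with fixed $\rho<1$, $m+N=o(n)$ and $m/\log n\to\infty$, the noise threshold is
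$$\tau^*(\rho)=\tfrac12\Big(1-\sqrt{2^{1-\rho}-1}\Big).$$
Above it, not even one key bit can be extracted with small error. Below it, there is an efficient srrFE in the CRS model whose total key length has the optimal order. We have not settled the case $\tau=\tau^*(\rho)$, the best constant in the total key length, or the shortest possible CRS.

## Appendix

### A. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Put $\Lambda=\max(1,2^{2\gamma_1^2N-2})$. We first show that every nonempty list $\mathcal L$ of at most $\Lambda$ strings satisfies
$$\Pr[d(W,\mathcal L)\le\beta n]\le2^{1-\gamma_1m}.\tag{3}$$
Consider the predictor that chooses $z\in\mathcal L$ closest to $W$ on $B$, and guesses $z[A]$. Fix $w$ with $d(w,\mathcal L)\le\beta n$.

With probability at least $1/2$ over $B$, we have $d(w,z)\le(\beta+2\gamma_1)n$. This is immediate if $|\mathcal L|=1$. Otherwise, apply Hoeffding's inequality for sampling without replacement. All empirical relative distances are within $\gamma_1$ of the true ones, except with probability $2\Lambda e^{-2\gamma_1^2N}\le1/2$.

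For such a $z$, since $m\le\gamma_1n$, the guess is right with probability at least
$$(1-\beta-3\gamma_1)^m=(2^{-\rho}+\gamma_1)^m\ge2^{-\rho m}2^{\gamma_1m}.$$
By Definition 4, no predictor succeeds with probability above $2^{-\rho m}$. This proves (3).

Now repeatedly choose a ball of radius $\beta n$ whose uncovered part has probability above $1/\Lambda$. Fewer than $\Lambda$ balls are chosen. Let $G$ be the complement of their union. Then (3) bounds $\Pr[W\notin G]$. For any ball $\mathcal B$, the stopping rule and (3) for a single string give
$$\Pr[W\in G\cap\mathcal B]\le\min(2^{2-2\gamma_1^2N},\,2^{1-\gamma_1m}).$$
The geometric mean of these two bounds is at most $2^{2-\gamma_1^2(m+N)}$. ∎

The same proof applies if $A$ is sampled with replacement.

**Proof of Lemma 3.** Fix $V_0$, which does not change the law of $W$. The close-pair probability is then
$$\sum_v\sum_w\Pr[W=w\mid V_1=v]\,\Pr[V_1=v,\ d(W,w)\le\beta n]\le2^s2^{-k}.\qquad∎$$

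### B. Proof of Theorem 1

The first lemma is the standard hitting property of expander walks (see [26]).

**Lemma 4.** *Let $v_1,\dots,v_L$ be the walk of Construction 1, and let $f:[n]^b\to[0,1]$ have mean at most $u$. Given the walk, mark each step $i$ independently with probability $f(v_i)$. For $0<x<1$, the probability of at least $xL$ marks is at most $2^L(u+2^{-b})^{xL}$.*

*Proof.* We may assume $u+2^{-b}\le1$. Let $\mathsf A$ be the walk matrix and $\mathsf D=\mathrm{diag}(\sqrt f)$. For $j\ge1$, the matrix $\mathsf A^j$ is the projection onto constants plus a matrix of norm at most $2^{-b}$. Hence $\|\mathsf D\mathsf A^j\mathsf D\|\le u+2^{-b}$.

Take $s$ given steps, with gaps $j_1,\dots,j_{s-1}$. Using the normalized inner product, all of them are marked with probability
$$\Big\langle\sqrt f,\ \prod_i(\mathsf D\mathsf A^{j_i}\mathsf D)\sqrt f\Big\rangle\le(u+2^{-b})^s.$$
Sum over the sets of size $s=\lceil xL\rceil$. ∎

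The second lemma measures the effect of the added noise. Put $\chi=\gamma^3/4$ and $\Lambda_0=\log\frac{1+\theta}{1-\theta}$.

**Lemma 5.** *Let $X\in\{0,1\}^M$ satisfy $\mathrm{cp}_{\beta'}(X)\le2^{-3\chi M}$. Let $Y=X\oplus E$, with independent noise $E$ as in Construction 1. Except with probability $\zeta_0=2^{-\chi M}+\exp(-2\gamma^2\varphi_0^2M/\Lambda_0^2)$,*
$$-\log P_Y(Y)\ge M-(\nu-14\gamma)\varphi_0M.\tag{4}$$

*Proof. Step 1: Shannon entropy.* We show that every $X$ satisfying the weaker bound $\mathrm{cp}_{\beta'}(X)\le2^{-\chi M}$ has
$$H(X\oplus E)\ge H_0:=M-(\nu-15\gamma)\varphi_0M.\tag{5}$$
Let $\hat X$ be a conditionally independent copy of $X$ given $Y=X\oplus E$. We have $\mathbb E[(-1)^{Y_j}|Y_{<j}]=\theta\,\mathbb E[(-1)^{X_j}|Y_{<j}]$. The chain rule, (1) and Jensen's inequality give
$$
\begin{aligned}
M-H(Y)&=\sum_j\mathbb E\,\varphi\big(\theta\,\mathbb E[(-1)^{X_j}|Y_{<j}]\big)\\
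&\le\varphi_0\sum_j\mathbb E\Big[\mathbb E[(-1)^{X_j}|Y]^2\Big]
=\varphi_0\,\mathbb E[M-2d(X,\hat X)].
\end{aligned}
$$
Let $\pi=\Pr[d(X,\hat X)\le\beta'M]$. Under the product of the marginals, this event has probability at most $2^{-\chi M}$. By data processing,
$$\pi\chi M-1\le I(X;\hat X)\le I(X;Y)\le\varphi_0M.$$
Since $\varphi_0\le\gamma^4/8$ and $M\ge8/\gamma^4$, we get $\pi\le\gamma$. Therefore
$$\mathbb E[M-2d(X,\hat X)]\le(1-2\beta'+\gamma)M\le(\nu-15\gamma)M,$$
which proves (5).

*Step 2: concentration.* Return to the $X$ of the lemma. Put $f(z)=-\log P_Y(z)$ and $F(x)=\mathbb Ef(x\oplus E)$.

Suppose that $\Pr[F(X)<H_0]\ge2^{-\chi M}$, and let $X'$ be $X$ conditioned on this event. Then $\mathrm{cp}_{\beta'}(X')\le2^{2\chi M}2^{-3\chi M}$, so (5) applies to $X'$. Cross entropy is at least entropy, and hence
$$H_0>\mathbb EF(X')\ge H(X'\oplus E)\ge H_0.$$
This contradiction shows that $\Pr[F(X)<H_0]<2^{-\chi M}$.

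Flipping one bit of $z$ changes $P_Y(z)$ by a factor of at most $(1+\theta)/(1-\theta)$. It thus changes $f(z)$ by at most $\Lambda_0$. For each $x$, McDiarmid's inequality gives
$$\Pr[f(x\oplus E)<F(x)-\gamma\varphi_0M]\le\exp(-2\gamma^2\varphi_0^2M/\Lambda_0^2).$$
Adding the two exceptional probabilities proves the lemma. ∎

We now prove Theorem 1.

*Correctness.* Fix $w,w'$ with $d(w,w')\le\tau n$. The decoder sees the codeword $Y\oplus y_0$ with error $(w\oplus w')[I]\oplus E$. At a uniform vertex, the $b$ error bits of a row are independent. Each is $1$ with the same probability, which is at most $(1-(1-2\tau)\theta)/2$.

Mark a row if its error lies in the failure event of (F1). Given the walk, the marks are independent. By Lemma 4, decoding fails with probability at most $2^L(u_0+2^{-b})^{\omega L}\le2^{-L}\le2^{-\kappa}$.

*Security.* Fix $w,\tilde w$ with $d(w,\tilde w)>\beta n$. Mark a vertex if the two strings differ at fewer than $(\beta-\gamma)b$ of its coordinates. By Hoeffding's inequality, marked vertices have density at most $2^{-2\gamma^2b}$.

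If the walk has fewer than $\gamma L$ marks, then $d(w[I],\tilde w[I])>(1-\gamma)(\beta-\gamma)M\ge\beta'M$. By Lemma 4 and $b\ge2/\gamma^3$, it has at least $\gamma L$ marks with probability at most $2^{2L-2\gamma^3M}\le2^{-4\chi M}$. Since $S$ is independent of $(W,V)$,
$$\mathrm{cp}_{\beta'}(W[I]\mid V,S)\le2^{-M}+2^{-4\chi M}\le2^{1-4\chi M}.$$

By Markov's inequality, the conditional law of $W[I]$ satisfies the hypothesis of Lemma 5, except with probability $2^{1-\chi M}$ over $(V,S)$. Fix a value of $(V,S)$ for which it does, and condition on (4). For large $C_1$, that event has probability at least $1-\zeta_0\ge1/2$. So $Y$ now has min-entropy at least $M-(\nu-14\gamma)\varphi_0M-1$.

By (2) and Lemma 1, $\tilde H_\infty(Y|\mathrm{syn}(Y))\ge12\gamma\varphi_0M-1$. Apply the hashing bound of Lemma 1 and remove the conditioning. The key's distance from uniform given $(\mu,V)$ is at most
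$$2^{1-\chi M}+\zeta_0+2^{(5\kappa+1-12\gamma\varphi_0M)/2}.$$
This is at most $2^{-\kappa}$ when $C_1$ is large enough.

*Reusability.* Let $V$ consist of the outputs of all other enrollments. It has at most $\eta(\ell+5\kappa)$ bits, so Lemma 3 gives $\mathrm{cp}_\beta(W^i|V)\le2^{-M}$. The coins of enrollment $i$ are independent of $(W^i,V)$, so the security bound applies. ∎

### C. Proof of Theorem 2

The cost bounds follow from Section III. Put
$$k_0=\eta(\ell+K+5\kappa)+KQ+K=O(\eta(\xi+\lambda+\log n)).$$
For part (b), choose $c$ so small that the hypothesis implies $k\ge k_0$. In particular, $\eta\le n$.

*Correctness.* Fix $w,w'$ with $d(w,w')\le\tau n$. The label is independent of the CRS. Given $\mu$ and $g$, the positions in $\Pi(\mu)$ use disjoint bits of $y$, so they are independent. Each meets a difference of $w$ and $w'$ with probability at most $\tau+\gamma$. The distance test thus fails with probability at most $e^{-2\gamma^2K}\le2^{-\kappa}$.

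With Theorem 1, this shows that $Rep$ recovers both $R$ and $R_1$, and accepts, except with probability $2^{1-\kappa}\le2^{-\lambda}$.

*Reusability.* Fix an enrollment $i$. Let $V^i$ consist of the CRS, the outputs of all other enrollments, and the $KQ$ bits
$$W^i[\mathrm{pos}(j,f)],\qquad j\in[K],\ f\in\mathcal P.$$
Because we include all these bits, $V^i$ does not involve the label $\mu^i$. The coins of enrollment $i$ are therefore independent of $(W^i,V^i)$.

Apart from the CRS, $V^i$ has at most $k_0-K$ bits. Lemma 3 gives $\mathrm{cp}_\beta(W^i|V^i)\le2^{-K}\le2^{-M}$. By Theorem 1,
$$(R^i,R_1^i)\text{ is }2^{-\kappa}\text{-uniform given }(V^i,\mu^i).\tag{6}$$
The pair $(V^i,\mu^i)$ determines $a^i$, and $(R_1^i,a^i)$ determines $T^i$. By the triangle inequality, $R^i$ is $2^{1-\kappa}$-uniform given $(V^i,P^i)$. This argument uses the entropy assumption only for $W^i$.

*Robustness.* Appendix D proves the bound $(q_d+1)2^{-\lambda}$. This completes part (b).

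*Structured sources.* For part (a), fix $\beta$ strictly between $2\tau(1-\tau)$ and $1-2^{-\rho}$. Take $\gamma_1$ from Lemma 2. Choose $c\le\gamma_1$ so small that the hypothesis implies
$$k:=\gamma_1^2(m+N)-3\ge k_0.$$
Let $G_i$ be the set that Lemma 2 gives for $W^i$, and put $\zeta=2^{1-\gamma_1m}$. Conditioning on any event of probability at least $1/2$ that implies $W^i\in G_i$ puts $W^i$ in $\mathcal F_{\beta,k}$.

For reusability, the claimed bound is trivial if $\zeta>1/2$. Otherwise, condition on $W^i\in G_i$ for the challenged index $i$, at a cost of $\zeta$.

For robustness, the claimed bound is trivial if $\eta\zeta>1/2$. Otherwise, condition on $W^i\in G_i$ for all $i$, at a cost of $\eta\zeta$.

These events depend only on the readings. They preserve the distance constraints and the independence from the CRS and the coins. The proof of part (b) therefore applies and gives the stated errors. ∎

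### D. Robustness proof for Theorem 2

Throughout this section all readings belong to $\mathcal F_{\beta,k}$, with $k\ge k_0$.

For $f,f'\in\mathcal P$, let $\mathrm{ag}(f,f')$ count the points of $\mathcal X$ where they agree. Given the honest labels $(\mu^i)_{i<\eta}$ and a label $\mu$, call $j\in[K]$ *crowded* if
$$\sum_{i<\eta}2^{\mathrm{ag}(g_j(\mu),\,g_j(\mu^i))}\ge Q.$$

**Lemma 6.** *Fix the honest labels and a label $\mu$ different from all of them. The probability over $g$ that at least $\gamma K$ indices are crowded is at most $2^{-K}$.*

*Proof.* Put $\mathrm{wt}(f,f')=\min(Q,2^{\mathrm{ag}(f,f')})$. Fix $f$, and let $f'$ be uniform in $\mathcal P$. The number $2^{\mathrm{ag}(f,f')}$ counts the subsets of $\mathcal X$ on which $f$ and $f'$ agree. If $f'\ne f$, these subsets have size at most $s_0$. Agreement on a given set of size $s\le s_0$ has probability $q^{-s}$. The case $f'=f$ contributes at most $1$ to the mean. Hence
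$$\mathbb E\,\mathrm{wt}(f,f')\le1+(1+1/q)^r<4.$$

Let $J_0\subseteq[K]$ have size $\lceil\gamma K\rceil$, and expand
$$\prod_{j\in J_0}\ \sum_{i<\eta}\mathrm{wt}(g_j(\mu),g_j(\mu^i)).$$
Each term involves at most $K+1$ labels and $2|J_0|$ distinct pairs of a label and a coordinate. Its polynomials are therefore independent and uniform. So the whole product has mean at most $(4\eta)^{|J_0|}$.

If every index in $J_0$ is crowded, the product is at least $Q^{|J_0|}$. By Markov's inequality, this has probability at most $(4\eta/Q)^{|J_0|}\le2^{-2K}$. There are at most $2^K$ choices of $J_0$. ∎

The next lemma is a form of the Johnson bound. Put $\tau'=\tau+3\gamma$. Since $10\gamma\le2(1/2-\tau)^2$, we have $\tau'\le1/2$. The choice of $\gamma$ also gives $\beta'\ge2\tau'(1-\tau')+\gamma$.

**Lemma 7.** *For any random $X\in\{0,1\}^s$ and any fixed $z$,*
$$\Pr[d(X,z)\le\tau's]\le\sqrt{\mathrm{cp}_{\beta'}(X)/\gamma}.$$

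*Proof.* Let $\pi>0$ be the probability on the left, and condition on that event. Let $p_j$ be the conditional probability that $X_j\ne z_j$. Two independent conditioned copies have expected distance
$$\sum_j2p_j(1-p_j)\le2\tau'(1-\tau')s\le(\beta'-\gamma)s.$$
By Markov's inequality, their distance is at most $\beta's$ with probability at least $\gamma$. Hence $\mathrm{cp}_{\beta'}(X)\ge\gamma\pi^2$. ∎

Let $\mathsf{Good}$ be the event that, for every $i<\eta$, the run $Rep(W^\eta,P^i)$ recovers $(R^i,R_1^i)$ and accepts. By correctness, $\Pr[\neg\mathsf{Good}]\le2\eta2^{-\kappa}$.

We first consider an adversary that makes no queries and outputs $(\tilde\mu,\tilde a,\tilde T)$. We may fix its coins.

**Case 1: $\tilde\mu$ is a new label.** Fix $\mu\in\{0,1\}^\ell$ in advance. We bound the probability that $\mu$ is new and $\tilde a$ passes the distance test for $\mu$. We do not condition on $\tilde\mu=\mu$.

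Let $D=(\mu^i,R^i,R_1^i)_{i<\eta}$. Since $Gen_1$ does not use the CRS, the readings and $D$ are jointly independent of $(g,y)$. Let $J$ be the set of uncrowded indices, which is determined by $(g,D)$. By Lemma 6, the probability that $\mu$ is new and $|J|\le(1-\gamma)K$ is at most $2^{-K}$.

Call the bits $y[j,x,g_j(\mu)(x)]$ with $j\in J$ and $x\in\mathcal X$ the *free bits*, and denote them by $\Phi$. They determine the positions of $\Pi(\mu)$ indexed by $J$. Let $y^-$ be $y$ with its free bits replaced by fresh uniform bits. Given $g$, $D$ and the readings, $y^-$ and $\Phi$ are uniform and independent.

We describe the honest strings $a^i$ by tables.

- For $j\in J$, the position $\mathrm{pos}(j,g_j(\mu^i))$ uses exactly $\mathrm{ag}(g_j(\mu),g_j(\mu^i))$ free bits. For every setting of these bits, record the bit of $W^i$ at the resulting position. Since $j$ is uncrowded, this takes fewer than $Q$ bits over all $i$.
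- For $j\notin J$, no free bits are used. Record the $\eta-1<Q$ bits $a^i_j$.

Pad the tables to a string $\Theta$ of $KQ$ bits. It is a function of $g$, $D$, $y^-$ and the readings. Put $V=(g,y^-,D,\Theta)$. This variable has three properties.

1. The adversary's view is a function of $(V,\Phi)$. Indeed, $(V,\Phi)$ determines $y$ and every $a^i$, and then $D$ gives every $T^i$.
2. Given $V$, the free bits are uniform and independent of $W^\eta$.
3. We have $\mathrm{cp}_\beta(W^\eta|V)\le2^{-K}$. This follows from Lemma 3, because $(g,y^-)$ is independent of $W^\eta$ and $(D,\Theta)$ has at most $k_0-K$ bits.

Fix $V=v$ with $|J|>(1-\gamma)K$. Let $X$ be the part of $W^\eta[\Pi(\mu)]$ indexed by $J$. Its positions are independent, and each is within $\gamma$ of uniform. Two strings at distance above $\beta n$ therefore differ in at most $\beta'|J|$ of these positions with probability at most $e^{-2\gamma^2|J|}\le2^{-\gamma^2K}$. By property 2,
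$$\mathrm{cp}_{\beta'}(X\mid V=v,\Phi)\le\mathrm{cp}_\beta(W^\eta\mid V=v)+2^{-\gamma^2K}.$$

Passing the distance test requires $d(\tilde a[J],X)\le(\tau+2\gamma)K\le\tau'|J|$. By property 1, $\tilde a$ is fixed given $(V,\Phi)$. Apply Lemma 7 to each such conditional distribution, and average using Jensen's inequality and property 3. The probability that $\mu$ is new and the test passes is at most
$$2^{-K}+\sqrt{(2^{-K}+2^{-\gamma^2K})/\gamma}\le\big(1+\sqrt{2/\gamma}\big)2^{-\ell-2\kappa}.$$
Now sum over all $2^\ell$ labels. For large $\kappa_0$, a forgery with a new label has probability at most $2^{-\kappa}$.

**Case 2: $\tilde\mu=\mu^i$ for some $i<\eta$.** The algorithm $Rep_1$ is deterministic, so on $\mathsf{Good}$ the verifier uses the key $R_1^i$. A successful forgery must then have $\tilde a\ne a^i$ and $\tilde T=\mathsf{mac}(R_1^i,\tilde a)$.

The adversary's view is a function of $(V^i,\mu^i,R^i,T^i)$. By (6) and the one-time security of the MAC, this event has probability at most $2^{-\kappa}+K2^{-2\kappa}$. For large $\kappa_0$ this is at most $2^{1-\kappa}$. Summing over $i$ gives $2\eta2^{-\kappa}$.

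Together, the two cases show that an adversary without queries forges, with $\mathsf{Good}$ holding, with probability at most $3\eta2^{-\kappa}$.

**Reproduction queries.** Simulate the oracle by answering $R^i$ on $P^i$ and $\perp$ on every other string. On $\mathsf{Good}$, the simulation is exact until the first new string that $Rep$ accepts. So if the real adversary wins and $\mathsf{Good}$ holds, one of the $q_d+1$ strings produced in the simulation is a forgery. Each of these strings is the output of an adversary without queries. The winning probability is thus at most
$$2\eta2^{-\kappa}+3\eta(q_d+1)2^{-\kappa}\le(q_d+1)2^{-\lambda},$$
because $\eta\le n$ and $\kappa_0\ge3$. ∎

### E. Proof of Theorem 3

We begin with three kinds of sources in the family.

**Lemma 8.** *Fix $0<\rho<1$. For every sufficiently small $c>0$, all large $n$, and $m+N\le cn$, the following hold.*

*(a) If $W$ is uniform on a set $F$ of positions and constant elsewhere, then*
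$$2^{-\tilde H_\infty(W[A]|W[B],A,B)}\le\Big(1-\frac{|F|-cn}{2n}\Big)^m.$$

*(b) Let $k=N+2m+\lceil\log(100/c)\rceil$, and let $\Gamma$ be a uniform binary $n\times k$ matrix. With probability at least $0.99$, the uniform distribution on every coset of its column space belongs to $\mathcal S_{\rho,m,N}$.*

*(c) Every $W$ with $H_\infty(W)\ge n-3cn$ belongs to $\mathcal S_{\rho,m,N}$.*

*Proof.* Suppose each of $s$ successive draws succeeds with conditional probability at least $x$. Then the number $\Sigma$ of successes satisfies
$$\mathbb E\,2^{-\Sigma}\le(1-x/2)^s.\tag{7}$$

(a) The guessing probability is $\mathbb E\,2^{-|(A\cap F)\setminus B|}$. Draw $A$ one element at a time, and apply (7) with $x=(|F|-cn)/n$.

(b) If the rows of $\Gamma$ indexed by $A\cup B$ are linearly independent, then $W[A\cup B]$ is uniform. In that case the guessing probability is $2^{-|A\setminus B|}$. For fixed $A$ and $B$, the rows are dependent with probability at most $2^{N+m-k}\le c2^{-m}/100$.

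By Markov's inequality, for at least $99\%$ of matrices the fraction of pairs $(A,B)$ with dependent rows is at most $c2^{-m}$. For these matrices, (7) bounds the guessing probability by
$$\Big(\frac{1+c}2\Big)^m+c2^{-m}\le\Big(\frac{1+2c}2\Big)^m\le2^{-\rho m}.$$

(c) Fix $B$ and a deterministic predictor. Let $f(w)$ be its success probability over $A$ when the source equals $w$. Put $s=\lceil\sqrt c\,n/m\rceil$, so that $N+sm\le2\sqrt c\,n$.

Let $X$ be uniform, and let $A_1,\dots,A_s$ be independent copies of $A$. Given these sets and $X[B]$, all $s$ guesses are fixed. By (7),
$$\mathbb Ef(X)^s\le\mathbb E\,2^{-|(A_1\cup\dots\cup A_s)\setminus B|}\le(1/2+\sqrt c)^{sm}.$$
It follows that, for small $c$,
$$\mathbb Ef(W)\le\big(2^{3cn}\,\mathbb Ef(X)^s\big)^{1/s}\le\big(2^{3\sqrt c}(1/2+\sqrt c)\big)^m\le2^{-\rho m}.\qquad∎$$

We also use two consequences of Fano's inequality for a $\xi$-bit key $R$. Note that $0.02\xi+h(0.02)\le\xi/6$.

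- If $R$ can be recovered from $V$ with error at most $0.02$, then $H(R|V)\le\xi/6$.
- If $R$ is $0.02$-uniform given $V$, then $H(R|V)\ge5\xi/6$. To see this, couple $R$ with a uniform $U$ independent of $V$ so that $\Pr[R\ne U]\le0.02$, and use $\xi\le H(R|V)+H(U|R)$.

In parts 1 and 2 we regard the CRS as part of the helper data.

**Part 1: noise.** Suppose $\rho<H_2(\tau)$. Choose $\tau_0<\tau$ with $\rho<H_2(\tau_0)$, and put $e_0=4\tau_0(1-\tau_0)$. Then $1-e_0/2<2^{-\rho}$.

Let $X$ be uniform and $(R,P)\leftarrow Gen(X)$. Obtain $X'$ by flipping each bit of $X$ independently with probability $\tau_0$. Obtain $X''$ by erasing each bit independently with probability $e_0$.

For large $n$, we have $d(X,X')\le\tau n$ with probability at least $0.99$. Correctness gives $H(R|P,X')\le\xi/6$.

Also with probability at least $0.99$, at least $(e_0-c)n$ bits are erased. For small $c$, Lemma 8(a) then puts the law of $X$ given $X''$ in $\mathcal S_{\rho,m,N}$. Security gives $H(R|P,X'')\ge5\xi/6$.

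The strong data processing inequality for the binary symmetric channel [27] states that every Markov chain $R-X_j-X_j'$ satisfies
$$I(R;X_j')\le(1-2\tau_0)^2I(R;X_j).$$
The right side equals $I(R;X_j'')$, because $1-e_0=(1-2\tau_0)^2$. Apply this conditionally on $P$ and the observations at the other coordinates, replacing $X_j'$ by $X_j''$ one coordinate at a time. This gives $H(R|P,X'')\le H(R|P,X')$, a contradiction.

**Part 2: number of uses.** Take a source $W$ from Lemma 8(b), so that $H(W)\le k=O(m+N)$. Let all $\eta$ readings equal $W$. Write $\mathbf R$ for all the keys and $\mathbf P$ for all the helper strings.

By the chain rule, reusability gives $H(\mathbf R|\mathbf P)\ge5\eta\xi/6$. Correctness gives $H(\mathbf R|\mathbf P,W)\le\eta\xi/6$. Hence $k\ge I(\mathbf R;W|\mathbf P)\ge2\eta\xi/3$.

**Part 3: necessity of the CRS.** We show that security forces the helper data to say little about a uniform reading. A source that matches a given helper string is then still in the family, and that string is a forgery.

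Truncate the key to one bit. Let $X$ be uniform, $(R,P)\leftarrow Gen(X)$, and $k$ as in Lemma 8(b). Call a pair $(x,p)$ *revealing* if
$$\Pr[X=x\mid P=p]>2^{k+7-n}.$$
For each $p$, at most a $2^{-k-7}$ fraction of all $x$ have this property. Let $\pi$ be the probability that $(X,P)$ is revealing.

*Step 1: $\pi\le0.08$.* Choose $\Gamma$ independently. Give the adversary $\Gamma$, $P$ and the coset $\mathcal A=X+\mathrm{im}\,\Gamma$. Given $(\Gamma,\mathcal A)$, the reading is uniform on $\mathcal A$. By Lemma 8(b) and security, the adversary guesses $R$ with probability at most $1/2+\sigma+0.01$.

For each $u\ne0$, the string $X+\Gamma u$ is uniform and independent of $P$. So some element of $\mathcal A$ other than $X$ forms a revealing pair with $P$ with probability at most $2^{-7}$.

Let the adversary output $Rep(x,P)$ if exactly one $x\in\mathcal A$ forms a revealing pair with $P$, and a random bit otherwise. It succeeds with probability at least $1/2+\pi/2-2^{-7}-\epsilon$. Comparing the two bounds gives $\pi\le0.08$.

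*Step 2: the forgery.* Run $Gen(X)$ a second time, obtaining $(R',P')$. Let $\mathcal E_0$ be the event that $(X,P')$ is not revealing. Call a pair $(z,p)$ *rare* if $\Pr[\mathcal E_0,\ R'=z\mid P'=p]<2^{-7}$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and $(R',P')$ is not rare. Then
$$\Pr[\neg\mathcal E]\le0.08+2^{-6}<0.1.$$

Condition on $\mathcal E$ and $(R',P')=(z,p)$. Every value of $X$ now has probability at most $2^{k+14-n}$. For large $n$ we have $k+14\le3cn$, so Lemma 8(c) puts this source in $\mathcal S_{\rho,m,N}$. The pair $(R,P)$ is an honest enrollment of it, and $z$ and $p$ are constants.

Suppose the FE is $(0,\delta)$-strongly robust for $\eta=2$ and equal readings. Under this conditioning, security and robustness give
$$\Pr[R=z]\le\tfrac12+\sigma,\qquad\Pr[P\ne p,\ Rep(X,p)\ne\perp]\le\delta.$$

Without conditioning, $Rep(X,P)=R$ and $Rep(X,P')=R'$ both hold with probability at least $1-2\epsilon$. If $Rep$ is randomized, we use the same coins in both runs. When both equalities hold, either $P=P'$ and hence $R=R'$, or $P\ne P'$ and $P'$ is accepted. Therefore
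$$1-2\epsilon\le0.1+\tfrac12+\sigma+\delta,$$
which gives $\delta\ge0.37>1/3$. ∎
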